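# Back-Propagation with Constant Learning Rates near Minima at Infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

The differential equation associated with on-line back-propagation can have solutions which diverge, because hidden units merge while their output weights grow without bound. We determine what the algorithm itself does in this case. We consider smooth single-output networks and bounded patterns which are independent, weakly dependent or cyclic. The initial weights are assumed to be attracted by a nondegenerate minimum at infinity, at which clusters of units in the last hidden layer merge.

As the learning rate $\epsilon$ tends to zero, the algorithm departs from the differential equation after order $\epsilon^{-2}$ steps, and the output weights of a cluster of $k$ units settle at size $\epsilon^{-(k-1)/(2k)}$. We give an explicit asymptotic formula for the weights. It holds with probability tending to one for a stretched exponential number of steps, and forever under cyclic presentation. For independent patterns, the steady-state excess error is not of the classical order $\epsilon$ but of order $\epsilon^{1/k}$, where $k$ is the size of the largest cluster. In logistic or tanh networks with one hidden layer of $q$ units and nondegenerate inputs, each $k=2,\dots,q$ occurs for open sets of regression functions and initial weights.

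## 1 Introduction

On-line back-propagation with a constant learning rate $\epsilon$ is the recursion

$$\theta_{n+1}=\theta_n-\epsilon\nabla\ell(z_n,\theta_n),\qquad \ell(z,\theta)=\tfrac12\,(y-F(x,\theta))^2, \tag{1}$$

where $z_n=(x_n,y_n)$ is the $n$-th pattern and $F$ is the network output. Kuan & Hornik (1990) proved that for $O(1/\epsilon)$ steps the weights follow the ODE

$$\dot\theta=-\nabla\Phi(\theta),\qquad \Phi(\theta)=\mathbf E\,\ell(z,\theta). \tag{2}$$

If the solution converges to a nondegenerate minimum, the subsequent behavior is classical: the weights fluctuate about the minimum, with an excess error of order $\epsilon$ (Widrow et al., 1976; Dieuleveut, Durmus & Bach, 2020). But Kuan and Hornik also pointed out that the level sets of $\Phi$ are unbounded for the usual networks, so that the solution need not converge. General long-run results such as those of Azizian et al. (2024) exclude this case by assuming that $\Phi$ is coercive.

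Divergence does occur. The functions computed by a sigmoid network do not form a closed set (Girosi & Poggio, 1990; Petersen, Raslan & Voigtlaender, 2021), and Kranz et al. (2025) prove divergence of (2) in a range of problems. Martinelli et al. (2025) found that training frequently enters "channels" in which two hidden units merge while their output weights tend to $\pm\infty$. They argue that batch gradient descent stops at its stability limit, with the units at distance of order $\epsilon^{1/2}$, and they observe numerically that stochastic gradient descent stalls early. We know of no limit theorem for (1) in this situation.

In this paper we prove such a theorem for nondegenerate minima at infinity, with any number of merging clusters of any sizes in the last hidden layer. The on-line algorithm stops the divergence long before it reaches its stability limit. A pair of units, for example, stops at a distance of order at most $\epsilon^{1/4}$, with output weights of order $\epsilon^{-1/4}$ and excess error of order $\epsilon^{1/2}$ for independent patterns.

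The restoring force is of a known kind. Small learning rates implicitly penalize the squared gradients of the individual patterns (Blanc et al., 2020; Smith et al., 2021), and discrete noisy updates break conservation laws of the ODE (Kunin et al., 2021; Ziyin, Li & Ueda, 2023). The limit theory on the time scale $\epsilon^{-2}$ (Katzenberger, 1991; Li, Wang & Arora, 2022) concerns bounded parts of a manifold of minima, and the fractional scalings of Zhang, Mao & Mukherjee (2026) concern flat minima at finite weights. Here there are no equilibria nearby, the weights and the curvature diverge as $\epsilon\to0$, and a cluster of $k$ units has $k$ different fast time scales.

Section 2 states the theorem. Section 3 applies it to the steady-state error and to single hidden layer networks. The theorem is proved in the appendix.

## 2 The limit at infinity

Consider networks of the form

$$F(x,\theta)=f(x,w,S),\qquad S=\sum_i\beta_i\,\psi(x,w,\alpha_i), \tag{3}$$

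with $\alpha_i\in\mathbb R^d$ and $\beta_i\in\mathbb R$. The sum runs over the units which are going to merge. The vector $w$ collects all other weights, including those of the remaining units and of any lower layers. The merging units are partitioned into clusters $C$ of sizes $k_C\ge2$, and $\bar k$ denotes the largest size.

We need coordinates which remain regular as the units merge. Let $\mathbb V_C$ be the space of vectors in $\mathbb R^{k_C}$ with sum zero, and let $\mathbb W_C$ be the cone of those with strictly increasing entries. Fix signs $\varsigma_C=\pm1$. Given nodes $\sigma_C\in\mathbb W_C$, a number $c_C$, and a polynomial $G_C:\mathbb R\to\mathbb R^d$ of degree less than $k_C$, put

$$\alpha_i=G_C(\sigma_i),\qquad \beta_i=b_i(\sigma)+c_C,\qquad b_i(\sigma)=\frac{\varsigma_C}{\prod_{j\in C,\,j\ne i}(\sigma_i-\sigma_j)},\qquad i\in C. \tag{4}$$

Let $u$ consist of $w$, the $c_C$ and the coefficients of the $G_C$, and write (4) as $\theta=\Theta(u,\sigma)$.

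We have $b_C\in\mathbb V_C$. Hence $b$ and $\vartheta=(w,(\sqrt{k_C}\,c_C),\alpha)$ are orthogonal coordinates on the weight space. Moreover $\vartheta=A(\sigma)u$, where $A(\sigma)$ is invertible and block diagonal, with a Vandermonde block for each $G_C$. By Lemma 1 in the appendix, $\Theta$ is a local diffeomorphism.

With $\varphi(s)=\psi(x,w,G_C(s))$, cluster $C$ contributes $\varsigma_C\,\varphi[\sigma_C]+c_C\sum_{i\in C}\varphi(\sigma_i)$ to $S$, where the brackets denote the divided difference. (This way of describing coalescing terms is classical in approximation theory, cf. Braess, 1986.) The contribution extends smoothly to all $\sigma_C\in\mathbb V_C$, and

$$S(x,u,\sigma)=S(x,u,0)+\sum_C s_C(x,u)|\sigma_C|^2+O(|\sigma|^3),\qquad \nabla_{\sigma_C}S=2s_C\sigma_C+O(|\sigma_C|^2), \tag{5}$$

where

$$s_C=\frac{\varsigma_C\,\varphi^{(k_C+1)}(0)}{2(k_C+1)!}+\frac{c_C\,\varphi''(0)}2 .$$

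At $\sigma_C=0$ the output weights are infinite, and the cluster computes $\varsigma_C\varphi^{(k_C-1)}(0)/(k_C-1)!+k_Cc_C\varphi(0)$. Let $L(z,u,\sigma)$ and $\Psi(u,\sigma)$ be the resulting smooth extensions of $\ell$ and $\Phi$.

**Definition.** *The point $u^*$ is a nondegenerate minimum at infinity if $(u^*,0)$ is a critical point of $\Psi$ with positive definite Hessian. Its domain of attraction $\mathcal D$ is the set of initial weights for which the solution of (2) is eventually of the form $\Theta(u(t),\sigma(t))$, with $(u(t),\sigma(t))$ continuous and tending to $(u^*,0)$.*

Let $e(z)$ be the value of $\partial\ell/\partial S$ at $(u^*,0)$, let $\xi_C(z)=e(z)\nabla_\alpha\psi(x,w^*,G_C^*(0))$, and put

$$\mu_C=\mathbf E\,e(z)s_C(x,u^*),\qquad \gamma_C=\mathbf E\,|\xi_C(z)|^2. \tag{6}$$

The Hessian in the definition is block diagonal, with blocks $H=\nabla_u^2\Psi(u^*,0)$ and $2\mu_CI$.

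We use the following conditions.

**[A 1]** *The patterns lie in a compact set, and $f$ and $\psi$ are smooth.*

**[A 2]** *The law of $\{z_n\}$ is invariant under a shift by some $m\ge1$. There is a constant $K$ such that*

$$\mathbf P(|X-\mathbf EX|>s)\le2\exp\Big(-s^2\Big/\Big(K\sum_n c_n^2\Big)\Big)$$

*for every measurable function $X$ of finitely many patterns which changes by at most $c_n$ when $z_n$ alone is changed.*

**[A 3]** *$u^*$ is a nondegenerate minimum at infinity, and all $\gamma_C$ are positive.*

Expectations over a single pattern refer to the average of the laws of $z_1,\dots,z_m$. Condition [A 2] holds for independent, identically distributed patterns (McDiarmid, 1989) and for stationary, uniformly ergodic Markov chains (Paulin, 2015). It also holds for a finite training set which is presented in a fixed cyclic order, or reshuffled independently in each epoch. Condition [A 3] is verified in section 3.2.

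By Lemma 1, there is a unique $\sigma_C^*\in\mathbb W_C$ which minimizes $|\sigma_C|^2$ subject to $|b_C|=1$. This point and the minimum value $\omega_C$ depend only on $k_C$. For two units $\omega_C=1$, and for three $\omega_C=\sqrt6$. Put

$$\rho_C=\frac{4k_C\mu_C\omega_C}{(k_C-1)^2},\qquad \kappa_C=\frac{k_C\gamma_C}{k_C-1},\qquad \bar R_C(n)=\frac{\rho_C}{\kappa_C\,\epsilon}\Big(1-e^{-\kappa_C\epsilon^2n}\Big). \tag{7}$$

**Theorem.** *Assume [A 1] to [A 3]. Then $\mathcal D$ is open and nonempty, and the following holds for every fixed $\theta_0\in\mathcal D$.*

*(i) Along the solution of the ODE, $(\rho_Ct)^{1/(2k_C)}\sigma_C(t)\to\sigma_C^*$ as $t\to\infty$.*

*(ii) Let $N_\epsilon=\exp(\epsilon^{-1/(20\bar k)})$. For every $\delta>0$ there is a $t_0$ such that, with probability tending to one as $\epsilon\to0$, the estimates are of the form $\theta_n=\Theta(u_n,\sigma_n)$ with*

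$$|u_n-u^*|\le\delta,\qquad \big|\bar R_C(n)^{1/(2k_C)}\sigma_{n,C}-\sigma_C^*\big|\le\delta \tag{8}$$

*for all clusters $C$ and all $t_0/\epsilon\le n\le N_\epsilon$.*

*(iii) If the patterns are presented in a fixed cyclic order, then for all sufficiently small $\epsilon$, (8) holds for every $n\ge t_0/\epsilon$.*

By (4), the output weights of cluster $C$ are asymptotic to $\bar R_C(n)^{(k_C-1)/(2k_C)}\,b(\sigma_C^*)$. For a pair of units, this reads

$$\beta_1\approx-\beta_2,\qquad \beta_1^4\approx\frac{\mu}{\gamma\epsilon}\big(1-e^{-2\gamma\epsilon^2n}\big).$$

As long as $n\ll\epsilon^{-2}$, we have $\bar R_C(n)\approx\rho_C\epsilon n$, and the algorithm follows the divergent solution of the ODE. Afterwards the weights level off. The proof shows that $b_C$ performs approximate gradient descent on

$$\mu_C|\sigma_C|^2+\tfrac14\,\epsilon\,\gamma_C|b_C|^2. \tag{9}$$

The constants in (7) involve only the law of a single pattern. Within [A 2], serial correlation and the order of presentation therefore have no first order effect on where the weights settle.

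The theorem does not cover degenerate minima, several outputs, or divergence of the input weights $\alpha_i$.

## 3 Applications

### 3.1 The Steady-State Error

Let $\Phi^*=\Psi(u^*,0)$ be the limit of the error along the ODE.

**Corollary 1.** *Under the conditions of the theorem, there are $c>0$ and $t_0$ such that, with probability tending to one,*

$$\Phi(\theta_n)-\Phi^*\ \ge\ c\max\{\epsilon,\,1/(\epsilon n)\}^{1/\bar k}\ \ge\ c\,n^{-1/(2\bar k)},\qquad t_0/\epsilon\le n\le N_\epsilon .$$

*If the patterns are independent and identically distributed, $\epsilon^2n_\epsilon\to\infty$ and $2n_\epsilon\le N_\epsilon$, then in probability*

$$\frac{\epsilon^{-1/\bar k}}{n_\epsilon}\sum_{n=n_\epsilon}^{2n_\epsilon-1}\big(\Phi(\theta_n)-\Phi^*\big)\ \to\ \bar k\sum_{C:\,k_C=\bar k}\Big(\frac{\mu_C\omega_C}{\bar k-1}\Big)^{1-1/\bar k}\Big(\frac{\gamma_C}4\Big)^{1/\bar k}. \tag{10}$$

For a single pair, the excess error is thus $\sqrt{\mu\gamma\epsilon}$. In general, halving it requires dividing the learning rate by $2^{\bar k}$.

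The first assertion follows from (8), because $\Psi-\Phi^*$ is at least a constant times $|\sigma|^2$ near $(u^*,0)$.

For the second, put $h=\epsilon^{1/(2\bar k)}$ and $\eta_n=u_n-u^*$. By the theorem, uniformly over the range of summation and in probability, $\eta_n\to0$ and $\sigma_{n,C}=(\kappa_C\epsilon/\rho_C)^{1/(2k_C)}(\sigma_C^*+o(1))$. Hence

$$\Phi(\theta_n)-\Phi^*=(1+o(1))\Big(\tfrac12\eta_n^\top H\eta_n+\sum_C\mu_C|\sigma_{n,C}|^2\Big).$$

The outputs of the units in a cluster differ by $O(|\sigma_C|)$. One step therefore changes $b_C$ by $O(\epsilon|\sigma_C|)$ and, by Lemma 1, changes $\sigma$ by $O(\epsilon h^3)$. Thus $a_n=A(\sigma_n)\eta_n=\vartheta_n-A(\sigma_n)u^*$ has increments $-\epsilon\nabla_\vartheta\ell+O(\epsilon h^3)$, and

$$|a_{n+1}|^2-|a_n|^2=-2\epsilon\,\eta_n\cdot\nabla_uL(z_n,u_n,\sigma_n)+\epsilon^2\sum_C|b_C|^2|\xi_C(z_n)|^2+o(\epsilon h^2). \tag{11}$$

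Sum (11) and divide by $\epsilon n_\epsilon$. The left side becomes $O(1/(\epsilon n_\epsilon))=o(h^2)$. The terms $\eta_n\cdot(\nabla_uL-\nabla_u\Psi)$, set to zero when (8) fails for a fixed small $\delta$, are bounded martingale differences. Their average is $O_P(n_\epsilon^{-1/2})=o_P(h^2)$. Finally, $\eta_n\cdot\nabla_u\Psi=(1+o(1))\eta_n^\top H\eta_n+o(h^2)$.

It follows that the average of $\frac12\eta_n^\top H\eta_n$ is $\frac14\epsilon\sum_C\gamma_C|b_C|^2+o_P(h^2)$. The average excess error is therefore the sum of the expressions (9), up to $o_P(h^2)$. Substituting the limit of $\sigma_{n,C}$ gives (10).

### 3.2 Single Hidden Layer Networks

Let $F(x,\theta)=\sum_{i=1}^q\beta_i\psi(\alpha_i\cdot x)$, where $\psi$ is the logistic function or tanh. The inputs lie in a set $\mathbb X$, which is either $\mathbb R^d$ or, to allow for biases when $d\ge2$, the hyperplane on which the first component is one.

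**Corollary 2.** *Suppose that the support of the input law is compact, and that it either has an interior point relative to $\mathbb X$ or is a generic finite set of at least $q(d+1)$ points. Prescribe any cluster sizes $k_C\ge2$ with $\sum k_C\le q$. Then there is a nonempty open set $\mathcal O$ in $L^2$ of the input law such that [A 3] holds, for some $u^*$ with these cluster sizes, whenever the targets are bounded and $\mathbf E(y\,|\,x)\in\mathcal O$.*

Here "generic" excludes a Lebesgue null set of tuples. Thus each of the error laws $\epsilon^{1/2},\epsilon^{1/3},\dots,\epsilon^{1/q}$ occurs, and each persists under small changes of the regression function and the initial weights. The targets need not be noisy.

For the proof, call the points $G_C^*(0)$ and the input weights of the nonmerging units the *centers*. Choose $u^*$ such that all $G_C^{*\prime}(0)$ and all output weights of nonmerging units are nonzero. Also require that the centers, with their bias components omitted, are nonzero and pairwise different up to sign. We claim that the functions $s_C$ and the components of $\nabla_uF$, all taken at $(u^*,0)$, are linearly independent on $\mathbb X$.

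A linear combination of them is obtained by applying, at each center $\alpha$, a differential operator in $\alpha$ to $\psi(\alpha\cdot x)$. It is therefore a sum of terms $P_{\alpha,j}(x)\psi^{(j)}(\alpha\cdot x)$, where the polynomial $P_{\alpha,j}$ is homogeneous of degree $j$. Suppose that the sum vanishes but some $P_{\alpha,j}$ does not.

Restrict the sum to a generic line in $\mathbb X$ and continue it to the complex plane. Among the centers with a nonzero polynomial, take the one for which $\alpha\cdot x$ has the largest absolute slope. The poles of $\psi$ are simple and lie at the odd multiples of a fixed imaginary number. For all large prime multiples, the corresponding pole of the chosen center is not shared with a center of smaller absolute slope. Its nonzero polynomial of highest index thus vanishes at infinitely many points of the line, a contradiction. So all the operators vanish.

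For a nonmerging unit this settles the matter. For a cluster, $s_C$ is the only term of order $k_C+1$, so its coefficient is zero. A variation of $G_C$ with lowest term $gs^l$ gives an operator of order $k_C-l$, whose principal part is a nonzero multiple of $(g\cdot\nabla)(G_C^{*\prime}(0)\cdot\nabla)^{k_C-1-l}$. Hence the variation of $G_C$ is zero, and then so is that of $c_C$. This proves the claim.

There are at most $q(d+1)$ of these functions and they are analytic, so they are independent in $L^2$ as well. Choose $r$ in their span with $\mathbf E\,r\nabla_uF=0$ and $\mathbf E\,rs_C=1$ for all $C$. For the regression function $F(\cdot,u^*,0)-tr$, the point $(u^*,0)$ is critical, $\mu_C=t$, and $H=\mathbf E\,\nabla_uF\nabla_uF^\top+O(t)$. For small $t>0$ this is a nondegenerate minimum at infinity. By the implicit function theorem for $\nabla_u\Psi(\cdot,0)$, it persists under small $L^2$ perturbations.

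Finally, $s_C$ vanishes at $x=0$. So $\mu_C>0$ implies that $e(z)x\neq0$ with positive probability, whence $\gamma_C>0$.

## Appendix – Proof of the theorem

The letter $K$ denotes positive constants which do not depend on $\epsilon$, time, $\delta$ or $t_0$. The same applies to the constants in $O(\cdot)$ and $\asymp$. When only one cluster is under discussion, we drop the subscript $C$.

For a cluster, put

$$R(\sigma)=|b|^{2k/(k-1)},\qquad W(\sigma)=|\sigma|^2|b|^{2/(k-1)}.$$

The first function measures the size of the output weights. The second is scale invariant and measures the shape of the cluster.

**Lemma 1.** *(a) The map $b:\mathbb W\to\mathbb V$ is a local diffeomorphism. If $\dot b=v$, then $\dot\sigma_i=D(\sigma_i)$ for a polynomial $D(s)=\sum_{l<k}D_ls^l$ with $|D_l|\le K|\sigma|^{k-l}|v|$. For all polynomials $\varphi$ of degree at most $k$,*

$$\sum_iv_i\varphi(\sigma_i)+\sum_ib_iD(\sigma_i)\varphi'(\sigma_i)=0. \tag{12}$$

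*(b) Uniformly on $\mathbb W$, $\big|\nabla_b|\sigma|^2\big|\asymp|\sigma|^{k+1}$.*

*(c) $W$ tends to infinity as $\sigma/|\sigma|$ approaches the boundary of $\mathbb W$, and its critical points form a single ray.*

*Proof.* The sum $\varsigma\sum_ib_i\sigma_i^j$ is zero for $j<k-1$. For larger $j$ it is the complete symmetric polynomial of degree $j-k+1$, which equals $1$, $0$ and $|\sigma|^2/2$ for $j=k-1$, $k$ and $k+1$.

Given $\dot\sigma\in\mathbb V$, let $D$ interpolate it and let $v=\dot b$. Differentiating these identities gives (12). For $\varphi=s,s^2,\dots,s^k$, (12) is a triangular system for $D_{k-1},\dots,D_0$ with constant nonzero diagonal. Solving it gives the stated bounds. In particular $v=0$ implies $\dot\sigma=0$, which proves (a).

Next let $\varphi'=p$, where $p(s)=\prod_i(s-\sigma_i)$. The same differentiation gives

$$v\cdot\nabla_b|\sigma|^2=2(k+1)\varsigma\sum_iv_i\varphi(\sigma_i).$$

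All differences $\varphi(\sigma_{i+1})-\varphi(\sigma_i)$ are $O(|\sigma|^{k+1})$. The one across the largest gap has exactly this order, since $p$ does not change sign there. This proves (b).

The first part of (c) is clear from (4), and it shows that $W$ attains its minimum. A critical point of $W$, rescaled so that $|\sigma|^2=(k-1)|b|^2$, is a critical point of $|\sigma|^2+|b|^2$. This function is strictly convex on $\mathbb W$, because $b_i^2=\exp(-2\sum_{j\ne i}\log|\sigma_i-\sigma_j|)$ is convex. ∎

By homogeneity, $b$ is injective on a conical neighborhood of the ray through $\sigma^*$. Let $\mathcal X=-\mu\nabla_b|\sigma|^2-\frac12\epsilon\gamma b$ be the negative gradient of (9). Since $|\sigma|^2=W|b|^{-2/(k-1)}$ and $\nabla_bW\perp b$,

$$\nabla_bR\cdot\mathcal X=\rho W/\omega-\kappa\epsilon R,\qquad \nabla_bW\cdot\mathcal X=-\mu|b|^2|\nabla_bW|^2/R. \tag{13}$$

Where $W$ is bounded, $\nabla_bR=O(|\sigma|^{-k-1})$ and $\nabla_bW=O(|\sigma|^{k-1})$. The function $|b||\nabla_bW|$ is scale invariant and vanishes only where $W=\omega$.

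The second lemma gives bounds which do not depend on how far apart the fast time scales are.

**Lemma 2.** *There are constants $c_0>0$ and $K$, depending only on $H$, with the following property. Let $\Lambda$ be positive definite, with the eigenvalues of $\Lambda H$ in $[\lambda_0,1]$. Then there are numbers $g_i\ge0$ with $\sum_ig_i\le K$ such that*

$$\eta_{j+1}=\eta_j-\Lambda(H\eta_j+E_j),\qquad |E_j|\le c_0|\eta_j|+d_j$$

*implies $|\eta_j|\le Ke^{-\lambda_0j/2}|\eta_0|+\sum_{i<j}g_{j-i}d_i$.*

*Proof.* Diagonalizing $H^{1/2}\Lambda H^{1/2}$, with eigenvalues $\lambda$, gives $\|(I-\Lambda H)^j\|\le Ke^{-\lambda_0j}$ and

$$\|(I-\Lambda H)^{i-1}\Lambda\|\le p_i:=K\sum_\lambda\lambda(1-\lambda)^{i-1},\qquad \sum_{i\ge1}p_ie^{\lambda_0i/2}\le K_1,$$

where $K_1$ depends only on $H$. By variation of constants,

$$|\eta_j|\le Ke^{-\lambda_0j}|\eta_0|+\sum_{i<j}p_{j-i}(c_0|\eta_i|+d_i).$$

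Take $c_0=1/(2K_1)$ and iterate this inequality. The assertion follows with $g=\sum_{r\ge0}c_0^r\,p^{*(r+1)}$, where the star denotes convolution. ∎

### The ODE

Suppose that a solution $\Theta(u(t),\sigma(t))$ of (2) has $(u,\sigma)$ in a sufficiently small ball about $(u^*,0)$ for all large $t$. Put

$$g=\nabla_u\Psi,\qquad \nu=|u-u^*|+|\sigma|,\qquad X=\sum_C|\sigma_C|^{2k_C}.$$

Changing $b_C$ with velocity $v$ at fixed $u$ moves $\alpha_i$ with velocity $D(\sigma_i)G_C'(\sigma_i)$. The same motion of $\alpha$ results from changing $G_C$ by the remainder of $DG_C'$ modulo $p$, whose coefficients are $O(|\sigma_C||v|)$. With (5) and Lemma 1, the chain rule therefore gives

$$\begin{aligned}\dot b_C&=-\mu_C\nabla_b|\sigma_C|^2+O\big(|\sigma_C||g|+\nu|\sigma_C|^{k_C+1}\big),\\ \dot u&=-(A^\top A)^{-1}g+O\Big(\sum_C|\sigma_C||\dot b_C|\Big),\qquad |\dot\sigma_C|\le K|\sigma_C|^{k_C}|\dot b_C|.\end{aligned} \tag{14}$$

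These bounds are uniform over the shapes of the clusters, and $(A^\top A)^{-1}\ge I/K$.

Let $\Gamma=\Psi(u,\sigma)-\min_{u'}\Psi(u',\sigma)$, the minimum being taken near $u^*$. Then $\Gamma\asymp|g|^2$ and $\nabla_\sigma\Gamma=O(|g|)$, so (14) yields

$$\dot\Gamma\le-\Gamma/K+K|\sigma|^4X.$$

The logarithmic derivative of $|\sigma|^4X$ is $O(|\sigma|^2)$. Hence $|g|\le K|\sigma|^2\sqrt X$ for large $t$, and the error term for $\dot b_C$ in (14) is $O(\nu|\sigma_C|\sqrt X)$.

By Lemma 1(b), $-\dot X\asymp X^2$, so $X\asymp1/t$. It follows that $\nu\to0$, that $|u-u^*|=O(t^{-1/\bar k})$, and that $|\sigma_C|=O(t^{-1/(2k_C)})$. Integrating $\dot b_C$ gives $|b_C|=O(t^{(k_C-1)/(2k_C)})$. By (4), these last two bounds force every gap in cluster $C$ to be of exact order $t^{-1/(2k_C)}$. So $W_C$ is bounded and $R_C\asymp t$.

Now (13), with $\epsilon=0$, gives

$$\dot W_C=\big(-\mu_C|b_C|^2|\nabla_bW_C|^2+o(1)\big)/R_C,\qquad \dot R_C=\rho_CW_C/\omega_C+o(1).$$

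Since $\int^\infty dt/t=\infty$, we obtain $W_C\to\omega_C$, and then $R_C/t\to\rho_C$. This is (i).

Finally, consider the points of the small ball which have all $\sigma_C\in\mathbb W_C$, and at which $\Psi$ is below its minimum over the bounding sphere. A solution starting there cannot leave the ball. Its nodes cannot collide in finite time, because $\dot b$ is bounded. So it converges to $(u^*,0)$ by the above. The image of these points under $\Theta$ is open and nonempty, and $\mathcal D$ is the set of initial weights whose solution enters this image. Hence $\mathcal D$ is open and nonempty.

### The algorithm

We divide time into windows, and each window into blocks. Within a window $b$ hardly moves, and we use the coordinates which belong to a fixed nearby value $b^\circ$.

**Step 1: Windows.** The first window starts at $\lceil t_0/\epsilon\rceil$. For a window starting at time $n$, put

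$$R=\min\{\epsilon n,1/\epsilon\},\qquad \tau=R^{-1/(20\bar k)},\qquad h_C=R^{-1/(2k_C)}.$$

From here on, $R$ without a subscript has this meaning. We have $\bar R_C(n)\asymp R$ and

$$\epsilon\le1/R,\qquad h_C^{k_C}=R^{-1/2},\qquad R^{-1/4}\le h_C\le\tau^{10}. \tag{15}$$

By taking $t_0$ large and then $\epsilon$ small, we make $\tau$ as small as needed in all windows.

The block length $J$ is the least multiple of $m$ which is at least $\tau^{-8}/(\epsilon R)$. The window length $N$ is the least multiple of $J$ with $\epsilon N\ge R^{1/4}$. Then $J\asymp\tau^{-8}/(\epsilon R)$ and $\epsilon N\asymp R^{1/4}$.

Fix a small $\delta$. We shall prove that at the start of each window, $\theta_n=\Theta(u,\sigma)$ with

$$|u-u^*|\le\tau^2,\qquad W_C\le(1+\delta/2)\,\omega_C,\qquad |R_C/\bar R_C(n)-1|\le\delta. \tag{16}$$

These conditions imply that $|\sigma_C|\asymp h_C$, and that $\sigma_C$ lies well inside the cone on which $b$ is injective. For each window, choose an $\epsilon$-net in the set of those $b$ which satisfy the last two conditions. It can be taken to have at most $\epsilon^{-K}$ points.

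**Step 2: A comparison process.** Fix a window and a point $b^\circ=b(\sigma^\circ)$ of its net. Put $A=A(\sigma^\circ)$, $M=(A^\top A)^{-1}$ and $\Lambda=\epsilon JM$, and let $\Lambda_C$ be the diagonal block belonging to $G_C$. The inverse of the Vandermonde block is $O(h_C^{1-k_C})$, so

$$\Lambda\ge\epsilon J\,I/K,\qquad \|\Lambda_C\|\le K\epsilon JRh_C^2\le K\tau^2h_C,\qquad \|\Lambda\|\le K\tau^{12}. \tag{17}$$

If $b$ is held at $b^\circ$, one step of (1) maps $\eta=u-u^*$ to $\eta-\epsilon M\nabla_uL(z_n,u^*+\eta,\sigma^\circ)$. Introduce the centered variables

$$\zeta_n=\nabla_uL(z_n,u^*,0),\qquad Z_n=\nabla_u^2L(z_n,u^*,0)-H,$$

and let $\bar\zeta_j$ and $\bar Z_j$ be their means over the $j$-th block.

For $|\eta|\le1$, the iterates during one block stay within $O(\|\Lambda\|)$ of $\eta$, and their Jacobians stay within $O(\|\Lambda\|)$ of $I$. The block therefore maps $\eta$ to

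$$\eta-\Lambda\big(H\eta+\bar\zeta_j+\bar Z_j\eta+\Upsilon_j(\eta)\big),$$

where $\Upsilon_j(0)=O(\tau^{10})$ and the derivative of $\Upsilon_j$ is $O(|\eta|+\tau^{10})$.

Define $\Xi_j(\eta)$ by modifying the expression $\bar\zeta_j+\bar Z_j\eta+\Upsilon_j(\eta)$ in two ways. Project $\bar\zeta_j$ and $\bar Z_j$ onto Euclidean balls of radius $\tau^3$, and project $\eta$ onto a small fixed ball. For every pattern sequence, $|\Xi_j(0)|\le K\tau^3$ and $\Xi_j$ has Lipschitz constant at most $c_0$. Changing one pattern of the block changes $\Xi_j$ by at most $K/J$, uniformly in $\eta$.

Let $j_0=\lceil1/(\tau\epsilon J)\rceil$. For $j\ge j_0$, let $Y_j$ be the value at time $j$ of the recursion

$$\eta_{i+1}=\eta_i-\Lambda\big(H\eta_i+\Xi_i(\eta_i)\big), \tag{18}$$

started from zero at time $j-j_0$. By Lemma 2, $|Y_j|\le K\tau^3$. By shift invariance, $\mathbf EY_j$ does not depend on $j$.

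We need a sharper bound for the fluctuations of the part $Y_{j,C}$ belonging to $G_C$, because small clusters must be resolved more finely than large ones. Change one pattern in block $i$. By Lemma 2, the solution of (18) at time $l>i$ changes by at most $Kg_{l-i}/J$. The changes in $H\eta_l+\Xi_l(\eta_l)$ therefore have total size at most $K/J$. As $\Lambda$ is block diagonal, $Y_{j,C}$ changes by at most $K\|\Lambda_C\|/J$. Multiplying the two bounds, we find for the constants in [A 2] that

$$\sum_nc_n^2\le\sum_iJ\cdot\frac{Kg_{j-i}}J\cdot\frac{K\|\Lambda_C\|}J\le K\epsilon Rh_C^2.$$

Let $\mathcal G$ be the event that the following hold for all windows starting by time $N_\epsilon$, all points of their nets, all blocks and all clusters:

- The block means of $\zeta_n$, $Z_n$, $e(z_n)s_C(x_n,u^*)-\mu_C$ and $|\xi_C(z_n)|^2-\gamma_C$ have norm at most $\tau^3$.
- $|Y_{j,C}-\mathbf EY_{j,C}|\le h_C/\tau$ for $j\ge j_0$.

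By [A 2], each single requirement fails with probability at most

$$K\exp\big(-\tau^{-2}/(K\epsilon R)\big)\le K\exp\big(-\epsilon^{-1/(10\bar k)}/K\big).$$

There are at most $\epsilon^{-K}N_\epsilon$ requirements, so $\mathbf P(\mathcal G)\to1$. Under cyclic presentation, all these variables equal their expectations, and the requirements hold in every window. The remaining steps are deterministic on $\mathcal G$, apart from the start of the induction.

**Step 3: The fast variables.** Suppose that (16) holds at the start of a window, and number its steps from $0$ to $N$. Choose $b^\circ$ in the net within $\epsilon$ of $b_0$, and put $\hat\eta_n=A^{-1}\vartheta_n-u^*$. Consider the algorithm up to the first time at which the inequality

$$|b_n-b^\circ|\le\tau R^{-1/4} \tag{19}$$

fails. Under (19), the true nodes differ from $\sigma_C^\circ$ by $O(h_C^{k_C}R^{-1/4})$. Hence $u_n-u^*$ differs from $\hat\eta_n$ by $O(R^{-1/4})$ when either is bounded. In particular, $|\hat\eta_0|\le2\tau^2$.

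Replacing $b^\circ$ by $b_n$ adds $\sum_i(b_{n,i}-b_i^\circ)\psi(x,w,\alpha_i)$ to $S$. This term and its gradient in $\hat\eta$ are $O(R^{-1/4})$. So, as long as it stays in the small fixed ball, $\hat\eta_{jJ}$ satisfies (18) with $\Xi_j$ perturbed by $O(R^{-1/4})$. Lemma 2, (17) and induction give

$$|\hat\eta_n|\le K\tau^2e^{-\epsilon n/K}+K\tau^3. \tag{20}$$

Lemma 2 also applies to the difference from the solution which defines $Y_j$. For $j\ge j_0$ it gives

$$|\hat\eta_{jJ}-Y_j|\le Ke^{-1/(K\tau)}+KR^{-1/4}\le KR^{-1/4}.$$

Let $Q_n$ be the polynomial given by the part of $\hat\eta_n$ belonging to $G_C$, and let $\bar Q=\mathbf EY_{j,C}$. Then $Q_n$ varies by $O(\tau^2h_C)$ within a block, and

$$|Q_n|+|\bar Q|\le K\tau^2,\qquad |Q_n-\bar Q|\le Kh_C/\tau\quad\text{for }n\ge j_0J. \tag{21}$$

**Step 4: The output weights.** Fix a cluster and a unit vector $v\in\mathbb V$. Write $h=h_C$, $k=k_C$ and $\sigma=\sigma_C^\circ$, and let $D$ be the polynomial of Lemma 1. Let $T$ be the $k\times k$ matrix which maps $(\varphi(\sigma_i))_i$ to $(D(\sigma_i)\varphi'(\sigma_i))_i$ for polynomials $\varphi$ of degree less than $k$. It acts componentwise on $\alpha=(\alpha_i)_{i\in C}$. We have $\|T\|=O(h^{k-1})$ and $T\alpha=O(h^k)$.

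At $b=b^\circ$, moving $(b,\alpha)$ in the direction $(v,T\alpha)$ amounts to moving $\sigma$ at fixed $u$. By (5) and (20), the derivative of $S$ in this direction is

$$s_C(x,u^*)\,v\cdot\nabla_b|\sigma|^2+O(\tau^2h^{k+1}).$$

At $b=b_n$ it differs by $O(h^k|b_n-b^\circ|)=O(\tau h^{k+1})$. Also $\partial\ell/\partial S=e(z_n)+O(\tau^2)$. Writing $\Delta$ for the increment in one step, we obtain

$$v\cdot\Delta b+\langle T\alpha,\Delta\alpha\rangle=-\epsilon\,e(z_n)s_C(x_n,u^*)\,v\cdot\nabla_b|\sigma|^2+O(\epsilon\tau h^{k+1}). \tag{22}$$

It remains to sum $\langle T\alpha,\Delta\alpha\rangle$. Let $\pi_0,\dots,\pi_{k-1}$ be the orthonormal polynomials on the nodes, identified with their vectors of values. The coefficients of $\pi_l$ are $O(h^{-l})$. The vector $b^\circ$ is orthogonal to the polynomials of degree below $k-1$, so it is a multiple of $\pi_{k-1}$.

In this basis, write $T=B+U$ with $B$ symmetric and $U$ strictly upper triangular. Since $T\pi_0=0$, also $B\pi_0=U\pi_0=0$. Put $\alpha^*=G^*(\sigma)$ and $a=\alpha-\alpha^*=Q_n(\sigma)$. Then we have the exact identity

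$$\langle T\alpha,\Delta\alpha\rangle=\Delta\chi-\tfrac12\langle B\Delta\alpha,\Delta\alpha\rangle+\langle Ua,\Delta\alpha\rangle,\qquad \chi=\langle T\alpha^*,a\rangle+\tfrac12\langle Ba,a\rangle.$$

Up to a multiple of $\pi_0$, the vector $a$ is $O(\tau^2h)$. Hence $\chi=O(\tau^2h^k)$.

For the quadratic term, note that $\Delta\alpha_i=-\epsilon b_i^\circ\xi_C(z_n)+O(\epsilon\tau^2h^{1-k})$. Applying (12) to the polynomial which interpolates $b^\circ$ gives

$$\langle Bb^\circ,b^\circ\rangle=\langle Tb^\circ,b^\circ\rangle=-v\cdot b^\circ.$$

Since $\epsilon h^{1-k}\le h^{k+1}$, (22) becomes

$$\Delta(v\cdot b+\chi)=-\epsilon\,v\cdot\Big(e\,s_C\nabla_b|\sigma|^2+\tfrac12\epsilon|\xi_C|^2b^\circ\Big)-\langle UQ_n(\sigma),\Delta\alpha\rangle+O(\epsilon\tau h^{k+1}). \tag{23}$$

We now bound the term with $U$. For a polynomial $Q$ of degree less than $k$, the component of $Q(\sigma)$ along $\pi_j$ is $O(h^j|Q|)$. The component of $\Delta\alpha$ along $\pi_l$ is $-\epsilon$ times the derivative of the loss when $G$ is varied by $\pi_l$. The gradient of the loss in $\hat\eta$ is $\zeta_n+O(\tau^2)$. Only pairs $l<j$ occur in $U$, and $h^{k-1}h^jh^{-l}\le h^k$ for these. So there is a matrix $\Pi=O(h^k)$, constant over the window, such that

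$$\langle UQ(\sigma),\Delta\alpha\rangle=\epsilon\,Q^\top\Pi\,\big(\zeta_n+O(\tau^2)\big). \tag{24}$$

In particular, the right side of (23) is $O(\epsilon\tau^2h^k)$. Summing gives $|b_n-b_0|\le K\tau^2h^k(1+\epsilon N)\le K\tau^2R^{-1/4}$ for every cluster. Hence (19) never fails, and all our estimates hold throughout the window.

To sum the term with $U$ more accurately, we split it into three parts.

- The first $j_0$ blocks contribute $O(\tau^{-1}\cdot\tau^2h^k)$, by (24).
- After that, the contribution of $\bar Q$ telescopes. It is $O(\tau^2h^k)$, because $U\bar Q(\sigma)$ has this order and $\alpha$ is bounded.
- For the contribution of $Q_n-\bar Q$, replace $Q_n$ by its value at the start of each block. By (21), (24) and $|\bar\zeta_j|\le\tau^3$, each block contributes $\epsilon Jh^k\,O\big((h/\tau)\tau^2+\tau^2h\big)=O(\epsilon J\tau h^{k+1})$.

Since $\epsilon Nh\ge1$, all three parts, as well as $\chi$, are $O(\epsilon N\tau h^{k+1})$. On $\mathcal G$, the window averages of $e\,s_C$ and $|\xi_C|^2$ are within $\tau^3$ of $\mu_C$ and $\gamma_C$. As $v$ was arbitrary, summing (23) gives

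$$b_{N,C}-b_{0,C}=\epsilon N\big(\mathcal X_C(b_{0,C})+O(\tau h_C^{k_C+1})\big). \tag{25}$$

**Step 5: Induction over the windows.** By (20), $|u_N-u^*|\le K\tau^3$. This gives the first condition of (16) for the next window.

By (25), the relative change of $b_C$ over the window is $O(R^{-3/4})$. Taylor's formula and (13) therefore show that $W_C$ and $R_C$ change by

$$\frac{\epsilon N}{R_C}\big(-\mu_C|b_C|^2|\nabla_bW_C|^2+O(\tau)\big)\qquad\text{and}\qquad \epsilon N\big(\rho_CW_C/\omega_C-\kappa_C\epsilon R_C+O(\tau)\big),$$

respectively. Let $\tau$ be small in terms of $\delta$. If $W_C\ge(1+\delta/4)\omega_C$, then $W_C$ decreases. Otherwise it increases by less than $\delta\omega_C/4$. So the second condition of (16) is preserved.

Next, $\bar R_C$ changes by $\epsilon N(\rho_C-\kappa_C\epsilon\bar R_C+O(\tau))$. Thus $R_C$ and $\bar R_C$ are multiplied by the same positive factor $1-\kappa_C\epsilon^2N$, and are then increased by positive amounts whose ratio lies in $[1-\delta,1+\delta]$. So the third condition is preserved as well.

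It remains to start the induction. By (i) and the bound $|u-u^*|=O(t^{-1/\bar k})$, the solution of the ODE at a large time $t_0$ satisfies (16) strictly, with $R=t_0$ and $\bar R_C=\rho_Ct_0$. These are the limits of the actual values as $\epsilon\to0$.

Moreover $\theta_{\lceil t_0/\epsilon\rceil}\to\theta(t_0)$ in probability. For stationary ergodic patterns, this is the theorem of Kuan & Hornik (1990). Under [A 2], approximate $\theta(\cdot)$ on $[0,t_0]$ by a step function. This shows that the partial sums of $\epsilon\{\nabla\ell(z_i,\theta(\epsilon i))-\nabla\Phi(\theta(\epsilon i))\}$ tend to zero uniformly in probability, and Gronwall's inequality gives the claim. Under cyclic presentation the convergence is deterministic.

Hence, with probability tending to one, (16) holds at the start of every window up to $N_\epsilon$. Under cyclic presentation it holds at the start of every window. Inside a window, $|u_n-u^*|\le K\tau^2$, and the relative changes of $\sigma_C$ and $\bar R_C$ are $O(\tau)$. Finally, by Lemma 1(c), the last two conditions of (16) force $\bar R_C^{1/(2k_C)}\sigma_C$ to be arbitrarily close to $\sigma_C^*$ when $\delta$ is small enough. This proves (ii) and (iii). ∎

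## References

Azizian, W., Iutzeler, F., Malick, J., & Mertikopoulos, P. (2024). *What is the long-run distribution of stochastic gradient descent? A large deviations analysis.* arXiv:2406.09241.

Blanc, G., Gupta, N., Valiant, G., & Valiant, P. (2020). Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. In *Conference on Learning Theory*.

Braess, D. (1986). *Nonlinear approximation theory.* Berlin: Springer.

Dieuleveut, A., Durmus, A., & Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, **48**, 1348–1382.

Girosi, F., & Poggio, T. (1990). Networks and the best approximation property. *Biological Cybernetics*, **63**, 169–176.

Katzenberger, G. S. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, **19**, 1587–1628.

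Kranz, J., Gallon, D., Dereich, S., & Jentzen, A. (2025). *SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures.* Preprint.

Kuan, C.-M., & Hornik, K. (1990). *Convergence of learning algorithms with constant learning rates.* BEBR Faculty Working Paper 90-1716, University of Illinois, Urbana-Champaign.

Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D. L. K., & Tanaka, H. (2021). Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. In *International Conference on Learning Representations*.

Li, Z., Wang, T., & Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. In *International Conference on Learning Representations*.

Martinelli, F., van Meegen, A., Şimşek, B., Gerstner, W., & Brea, J. (2025). *Flat channels to infinity in neural loss landscapes.* arXiv:2506.14951.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* (pp. 148–188). Cambridge University Press.

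Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, **20**, no. 79.

Petersen, P., Raslan, M., & Voigtlaender, F. (2021). Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics*, **21**, 375–444.

Smith, S. L., Dherin, B., Barrett, D. G. T., & De, S. (2021). On the origin of implicit regularization in stochastic gradient descent. In *International Conference on Learning Representations*.

Widrow, B., McCool, J. M., Larimore, M. G., & Johnson, C. R. (1976). Stationary and nonstationary learning characteristics of the LMS adaptive filter. *Proceedings of the IEEE*, **64**, 1151–1162.

Zhang, J., Mao, C., & Mukherjee, D. (2026). *Scaling limits of constant-stepsize SGD at flat minima.* arXiv:2607.16384.

Ziyin, L., Li, H., & Ueda, M. (2023). *Noise balance and stationary distribution of stochastic gradient descent.* arXiv:2308.06671.
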